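\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Independent Scores Are the Best Case for Top-\emph{k} Attention:\\
Sharp Lower Bounds under Arbitrary Gaussian Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tzachristas et al.\ found that for $n\to\infty$ independent $\mathcal N(\mu,\sigma^2)$ scores, Top-$k$ attention reaches total-variation error $\eps$ at
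\[
k/n\approx\Phi_c\bigl(\sigma+\Phi^{-1}(\eps)\bigr).
\]
We prove that in the sparse regime no correlation structure improves on this design rule. If all keys receive the same attention on average, the rule is a lower bound with no error term, for every $n$, every Gaussian score vector of average variance $\sigma^2$, and every way of selecting keys. For $\eps=0.01$ this holds whenever $3.6\le\sigma\le74$. It extends to all Gaussian vectors when keys are counted in proportion to their mean attention. For all larger $\sigma$ we find the exact optimum of this weighted count. It is again achieved by independent scores, now with unequal variances.

For sharply peaked heads, with variances at most $2\log n/a^2$ and $0<a<1$, the rule predicts fewer than one key. We determine the optimal number of keys for balanced heads in this regime, including the constant. It grows like $\eps^{-a/(1-a)}$. Finally, for scores with equal means, we prove a sharp trade-off between the boundary gap and the diversity of the Top-$k$ set. It shows that the gap certificate needs $\sigma=\Omega(k\log^{3/2}(n/k))$ whenever the selection is diverse. The proofs combine the log-concavity of softmax weights with Ehrhard's inequality.
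\end{abstract}

\section{Introduction}

An attention head turns scores $s_i=q^\top k_i/\sqrt d$ into weights $p_i=e^{s_i}/\sum_je^{s_j}$. Top-$k$ attention keeps the $k$ largest weights and renormalizes. Tzachristas, Deng, Tzachristas, Zhang and Chen~\cite{source} analyze it through the total-variation error, which equals the discarded mass. For i.i.d.\ Gaussian scores they derive the asymptotic design rule
\begin{equation}\label{eq:rule}
k/n\approx\alpha(\sigma,\eps):=\Phi_c\bigl(\sigma+\Phi^{-1}(\eps)\bigr).
\end{equation}
They also give a certificate based on the gap $\Delta_k$ between the $k$-th and $(k+1)$-th scores. It seldom passes in their experiments, and they suggest training for larger gaps.

Independence is a strong assumption. For fixed keys and an isotropic Gaussian query it means that the keys are orthogonal, which is impossible when $n>d$. Once scores are correlated, the softmax denominator need not concentrate, and the derivation of \eqref{eq:rule} fails. This leaves three questions about what well-arranged keys could achieve.
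\begin{itemize}
\item Can correlations make attention sparser than \eqref{eq:rule} at the same variance?
\item What replaces \eqref{eq:rule} for heads so peaked that it predicts $k<1$?
\item How large can the boundary gap be made?
\end{itemize}

The first question needs a normalization, since keys with very negative mean scores inflate $n$ at no cost. We therefore weight key $i$ by its mean attention $\bar p_i=\E p_i$. For \emph{balanced} heads, where every $\bar p_i=1/n$, the weighted count is just $k/n$.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A comparison inequality for softmax weights.}
We compare each weight of an arbitrary Gaussian softmax with a lognormal variable, and show that the variance parameters of these lognormals fit within the variance of the scores (Lemma~\ref{lem:budget}, Theorem~\ref{thm:compare}).

\item \textbf{Optimality of the design rule.}
In the sparse regime we compute the least retained fraction over all $n$, all means and covariances, and all selection rules (Theorem~\ref{thm:main}). An explicit inequality decides whether it equals \eqref{eq:rule}. For balanced scores with equal means, the rule can never be improved by more than a factor of two, whatever $\sigma$ and $\eps$ are (Theorem~\ref{thm:equal}).

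\item \textbf{The optimal law for sharply peaked heads.}
Above $\sigma=\sqrt{2\log n}$ we find the limiting optimal number of keys over all balanced Gaussian heads (Theorem~\ref{thm:peaked}). At $\sigma=2\sqrt{2\log n}$, for example, it is $\frac2\pi\cot\frac{\pi\eps}2$.

\item \textbf{A sharp limit on boundary gaps.}
For scores with equal means, the gap is small whenever the selected set was unlikely in advance (Theorem~\ref{thm:gap}). Independent scores attain the bound asymptotically, constant included.
\end{enumerate}

\subsection{Scope and Structure}

The lower bounds count retained keys and allow the selector to see every score. They therefore apply to $\Delta_k$-Search and MC-Search~\cite{source}, and to any other method that controls discarded mass. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:compare} proves the comparison inequality. Sections~\ref{sec:rule}, \ref{sec:peaked} and~\ref{sec:gap} treat the three questions in turn. Four short lemmas are proved in the appendix.

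\section{Related Work}

\paragraph{Sparsity under Score Models.}
Yang and Li~\cite{yangli} also obtain \eqref{eq:rule} for i.i.d.\ scores, and bound $k$ under assumed envelopes on the sorted scores. Park~\cite{park} computes retrieval thresholds for hierarchically correlated distractors. The i.i.d.\ model is Derrida's random energy model~\cite{derrida}. Its low-temperature weights follow a Poisson--Dirichlet law~\cite{talagrand}, as do those of certain correlated fields after clustering~\cite{az}. These works analyze prescribed score structures and do not optimize over covariances.

\paragraph{Lower Bounds for Attention.}
Recent lower bounds concern running time~\cite{haverbeck} or the size of query-independent summaries~\cite{liberty}. Ours constrain the attention distribution itself.

\paragraph{Information-Theoretic Bounds.}
The curve \eqref{eq:rule} is the Neyman--Pearson trade-off between two Gaussians, familiar from Gaussian differential privacy~\cite{drs}. If the keys have equal norms and the query is a random key plus Gaussian noise, softmax is a posterior and the curve is the list-decoding form of the meta-converse~\cite{ppv}. The query density in that model cancels the softmax denominator, which a Gaussian query does not do. The strongest general tool I know for a Gaussian query is the theorem of Gopi, Lee and Liu~\cite{gll} on Lipschitz tilts. It gives \eqref{eq:rule} with $\sigma^2$ replaced by $\max_{i,j}\Var(s_i-s_j)$, which is already $2\sigma^2$ for independent scores. At $\sigma=4$ and $\eps=0.01$ it then forces $0.043\%$ of the keys. The sharp value, proved here, is $4.7\%$.

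\paragraph{Gaussian Order Statistics.}
Shen~\cite{shen} bounds the probability that the top coordinates of a dependent Gaussian vector are close. Our gap bound runs in the opposite direction. It is nearer in spirit to results on multiple peaks~\cite{dez}, which concern values near the maximum rather than the exact scale of a single gap.

\paragraph{Position of This Work.}
Three ingredients are borrowed. Ehrhard's inequality~\cite{ehrhard} reduces a concave function of a Gaussian vector to one dimension, a device used by Paouris and Valettas~\cite{pv,valettas}. The quantity bounded in Lemma~\ref{lem:budget} is a lautum information~\cite{lautum}. The convex function in its proof is the semi-dual of entropic optimal transport~\cite{genevay}. To my knowledge, the comparison inequality and the extremal results derived here are new.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $G$ is a standard normal variable with density $\varphi$, distribution function $\Phi$ and tail $\Phi_c=1-\Phi$. Logarithms are natural.

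\subsection{Gaussian Scores and Selection Rules}

The score vector $s\in\R^n$ is Gaussian, with arbitrary means $\mu_i$ and an arbitrary, possibly singular, covariance. This covers any fixed keys in any dimension with any Gaussian query. Indices refer to keys and are \emph{not} sorted by score. We write $\bar p_i=\E p_i$ and call $s$ \emph{balanced} if all $\bar p_i=1/n$.

A \emph{selection rule} is a random set $S\subseteq\{1,\dots,n\}$ that may depend on $s$ in any way. Put
\[
\tau_S=\sum_{i\notin S}p_i,\qquad \bar p(S)=\sum_{i\in S}\bar p_i .
\]
For nonempty $S$, the tail mass $\tau_S$ is the total-variation error of renormalizing on $S$. We allow $S=\varnothing$, with error $1$. A rule is \emph{$\eps$-accurate} if $\E\tau_S\le\eps$, which is weaker than certifying $\tau_S\le\eps$ for each query. For any thresholds $\theta_i\ge0$,
\begin{equation}\label{eq:basic}
\tau_S+\sum_{i\in S}\theta_i\ \ge\ \sum_{i=1}^n\min(p_i,\theta_i).
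\end{equation}

\subsection{Concave Functions of a Gaussian Vector}

Call a random variable $Y$ \emph{Gaussian-concave} if $Y=F(g)$, where $g$ is a standard Gaussian vector and $F$ is real-valued and concave. Since log-sum-exp is convex, $\log p_i$ is Gaussian-concave. So is $\log\frac{p_i}{1-p_i}=s_i-\log\sum_{j\ne i}e^{s_j}$.

\begin{lemma}[Reduction to one dimension]\label{lem:ehrhard}
A Gaussian-concave variable $Y$ has the law of $f(G)$ for some concave nondecreasing $f:\R\to\R$. If $Y$ is not constant, then $x(t)=\Phi^{-1}(\PP(Y<t))$ is finite and convex on $\{t:\PP(Y\ge t)>0\}$.
\end{lemma}

\begin{lemma}[Tail extrapolation]\label{lem:tail}
Let $Y$ be Gaussian-concave, $t_0<t_1$ and $0\le x_0\le x_1$. Suppose that $\PP(Y\ge t_0)\ge\Phi_c(x_0)$ and $\PP(Y\ge t_1)\le\Phi_c(x_1)$. Then $e^{\lambda t}\,\PP(Y\ge t)$ is nonincreasing on $[t_1,\infty)$, where
\[
\lambda=\frac{x_1(x_1-x_0)}{t_1-t_0}.
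\]
\end{lemma}

\noindent\emph{Proofs.} See Appendix~\ref{app:concave}.

\section{Comparing Softmax Weights with Lognormal Weights}\label{sec:compare}

For many i.i.d.\ scores of variance $v$, the ratio $X_i=p_i/\bar p_i$ is close to $e^{\sqrt vG-v/2}$. In general, define
\[
v_i=-2\,\E\log X_i,\qquad
M_c(v)=\E\min\bigl(e^{\sqrt vG-v/2},\,c\bigr)\quad(c>0,\ v\ge0).
\]
Jensen's inequality gives $v_i\ge0$. We show that $v_i$ acts as an effective variance for key $i$.

\subsection{A Variance Budget}

\begin{lemma}[Variance budget]\label{lem:budget}
Every Gaussian score vector satisfies $\sum_i\bar p_iv_i\le\sum_i\bar p_i\Var(s_i)$.
\end{lemma}

\begin{proof}
The function
\[
\Psi(b)=\E\log\sum_je^{s_j-\mu_j+b_j}-\sum_j\bar p_jb_j
\]
is convex on $\R^n$. Its partial derivatives at $b=\mu$ are $\E p_j-\bar p_j=0$, so $\mu$ minimizes it. Take $b_j=\log\bar p_j-\frac12\Var(s_j)$. For this choice $\E\sum_je^{s_j-\mu_j+b_j}=1$, and Jensen's inequality gives
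\[
-\sum_j\bar p_j\,\E\log p_j=\Psi(\mu)\le\Psi(b)\le-\sum_j\bar p_j\log\bar p_j+\frac12\sum_j\bar p_j\Var(s_j).
\]
Rearranging proves the claim.
\end{proof}

\subsection{The Comparison Inequality}

We use two facts about lognormal variables, both proved in Appendix~\ref{app:lognormal}.

\begin{lemma}[Shape of $M_c$]\label{lem:shape}
For $v>0$ and $u=(\log c)/\sqrt v-\sqrt v/2$,
\[
M_c(v)=\Phi(u)+c\,\Phi_c(u+\sqrt v),\qquad M_c'(v)=-\frac{\varphi(u)}{2\sqrt v}<0 .
\]
The function $M_c$ is convex on $[2|\log c|,\infty)$. If its tangent line $\ell$ at some $v>0$ satisfies $\ell(0)\le M_c(0)=\min(1,c)$, then $M_c\ge\ell$ on $[0,\infty)$.
\end{lemma}

\begin{lemma}[Increasing the slope]\label{lem:slope}
Let $h(\beta,D)=\E\min(e^{\beta G-D},1)$. For all $D\in\R$ and $\beta\ge\beta_0\ge0$,
\[
h(\beta,D)\ge\min\{h(\beta_0,D),\,1/2\}.
\]
\end{lemma}

\begin{theorem}[Lognormal comparison]\label{thm:compare}
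Let $\log X$ be Gaussian-concave and integrable, with $\E X=1$ and $\E\log X=-v/2$. Then for every $c>0$,
\[
\E\min(X,c)\ \ge\ \min\{M_c(v),\,c/2\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ehrhard} we may take $X=e^{f(G)}$ with $f$ concave and nondecreasing. If $f$ never equals $\log c$, then $X$ stays on one side of $c$, and $\E\min(X,c)=\min(1,c)\ge M_c(v)$. Otherwise fix $z$ with $f(z)=\log c$.

\emph{Step 1: replace $f$ by a line.}
Consider the lines $l(x)=\log c+\beta(x-z)$. When $\beta$ is the left derivative $f'_-(z)\ge0$, we have $l\ge f$ everywhere. As $\beta\to\infty$, the integral $\int_{-\infty}^ze^{l}\varphi$ tends to $0$. So we can choose $\beta\ge f'_-(z)$ with
\begin{equation}\label{eq:match}
\int_{-\infty}^ze^{l}\varphi=\int_{-\infty}^ze^{f}\varphi .
\end{equation}
Both $l$ and $f$ are at most $\log c$ to the left of $z$, and $l\ge f\ge\log c$ to the right. Hence
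\begin{equation}\label{eq:line}
\E\min(e^{l(G)},c)=\E\min(X,c),\qquad \E e^{l(G)}\ge1 .
\end{equation}

We claim that also $\E l(G)\ge\E f(G)$. The function $f-l$ is concave and vanishes at $z$. By \eqref{eq:match} it has another zero $z_0<z$. It is therefore nonpositive on $(-\infty,z_0]$ and nonnegative on $[z_0,z]$. As $l$ is nondecreasing,
\[
e^f-e^l\ \ge\ e^l(f-l)\ \ge\ e^{l(z_0)}(f-l)\qquad\text{on }(-\infty,z].
\]
Integrating and using \eqref{eq:match} gives $\int_{-\infty}^z(f-l)\varphi\le0$. Since $f\le l$ on $[z,\infty)$, the claim follows.

\emph{Step 2: lower the slope.}
Put $D=\beta z$ and $v'=-2\,\E l(G)=2(D-\log c)$. The claim says $v'\le v$. By \eqref{eq:line},
\[
\E\min(X,c)=c\,h(\beta,D),\qquad \beta^2\ge v'.
\]
If $v'\ge0$, take $\beta_0=\sqrt{v'}$, so that $c\,h(\beta_0,D)=M_c(v')\ge M_c(v)$. If $v'<0$, take $\beta_0=0$, so that $c\,h(0,D)=\min(e^{-v'/2},c)\ge\min(1,c)\ge M_c(v)$. In both cases Lemma~\ref{lem:slope} completes the proof.
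\end{proof}

\section{Optimality of the Gaussian Design Rule}\label{sec:rule}

For $\sigma>0$ and $\eps\in(0,1)$, write $u=\Phi^{-1}(\eps)$ and
\begin{equation}\label{eq:params}
\alpha=\Phi_c(\sigma+u),\qquad c=e^{\sigma u+\sigma^2/2},\qquad A=\eps+c\alpha+\tfrac12\sigma\varphi(u).
\end{equation}
The design rule keeps the keys whose weight exceeds $c/n$. By Lemma~\ref{lem:shape}, $M_c(\sigma^2)=\eps+c\alpha$, and the tangent to $M_c$ at $\sigma^2$ is
\begin{equation}\label{eq:tangent}
\ell(v)=A-\frac{\varphi(u)}{2\sigma}\,v .
\end{equation}

\subsection{Arbitrary Means and Covariances}

Let $\alpha^\star(\sigma,\eps)$ be the infimum of $\E\,\bar p(S)$ over all $n$, all Gaussian score vectors with $\sum_i\bar p_i\Var(s_i)\le\sigma^2$, and all $\eps$-accurate selection rules.

\begin{theorem}[Exact optimum]\label{thm:main}
Suppose that $\eps\le1/2$ and $A\le c/2$. Then
\begin{equation}\label{eq:optimum}
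\alpha^\star(\sigma,\eps)=\min_{0\le w<\eps}\ (1-w)\,\alpha\Bigl(\frac{\sigma}{\sqrt{1-w}},\,\frac{\eps-w}{1-w}\Bigr),
\end{equation}
and independent scores approach this value as $n\to\infty$. Moreover, $\alpha^\star(\sigma,\eps)=\alpha(\sigma,\eps)$ if and only if $A\le1$. In that case every $\eps$-accurate rule, on every balanced Gaussian vector with $\frac1n\sum_i\Var(s_i)\le\sigma^2$, satisfies
\[
\boxed{\ \E|S|\ \ge\ n\,\Phi_c\bigl(\sigma+\Phi^{-1}(\eps)\bigr).\ }
\]
\end{theorem}

\begin{proof}
Write $\sigma_w=\sigma/\sqrt{1-w}$ and $\eps_w=(\eps-w)/(1-w)$. Let $u_w,\alpha_w,c_w,A_w,\ell_w$ be the quantities \eqref{eq:params}--\eqref{eq:tangent} at $(\sigma_w,\eps_w)$.

\emph{Step 1: construction.}
Fix $w\in[0,\eps)$. Let $\lfloor wn\rfloor$ scores be identically $0$, and let the others be i.i.d.\ $\mathcal N(-\sigma_w^2/2,\sigma_w^2)$. Keep those of the latter that exceed $\log c_w$. Every $e^{s_i}$ has mean $1$, and
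\[
\E\sum_i\Bigl|p_i-\frac{e^{s_i}}n\Bigr|=\E\Bigl|1-\frac1n\sum_ie^{s_i}\Bigr|\longrightarrow0 .
\]
In particular $\sum_i|\bar p_i-1/n|\to0$. It follows that
\[
\sum_i\bar p_i\Var(s_i)\to\sigma^2,\qquad
\E\tau_S\to w+(1-w)\eps_w=\eps,\qquad
\E\,\bar p(S)\to(1-w)\alpha_w .
\]
Starting from slightly smaller $\sigma$ and $\eps$ makes both constraints hold for large $n$. By continuity, $\alpha^\star\le(1-w)\alpha_w$.

\emph{Step 2: a supporting inequality.}
Suppose $w$ satisfies $A_w\le\min(1,c_w/2)$. Then $M_{c_w}\ge\ell_w$ on $[0,\infty)$ by Lemma~\ref{lem:shape}, and also $c_w/2\ge A_w\ge\ell_w$ there. Take any admissible $s$ and $S$. Apply \eqref{eq:basic} with $\theta_i=c_w\bar p_i$, then Theorem~\ref{thm:compare}, then Lemma~\ref{lem:budget}:
\begin{equation}\label{eq:chain}
\eps+c_w\,\E\,\bar p(S)\ \ge\ \sum_i\bar p_i\,\E\min(X_i,c_w)\ \ge\ \sum_i\bar p_i\,\ell_w(v_i)\ \ge\ \ell_w(\sigma^2).
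\end{equation}
Since $\ell_w$ is affine and $\sigma^2=(1-w)\sigma_w^2$,
\[
\ell_w(\sigma^2)=wA_w+(1-w)(\eps_w+c_w\alpha_w)=\eps+c_w(1-w)\alpha_w-w(1-A_w).
\]
Thus $\alpha^\star\ge(1-w)\alpha_w$ if in addition $w=0$ or $A_w=1$. When $A\le1$ we can take $w=0$, and all assertions for that case follow.

\emph{Step 3: the case $A>1$.}
As $w\uparrow\eps$ we have $u_w\to-\infty$, so $A_w\to0$. Let $w_*$ be the least $w$ with $A_w=1$. To apply Step~2 we need $c_{w_*}\ge2$. We know $c_0\ge2A>2$, so by continuity it suffices to show that $c_w=2$ implies $A_w<1$.

Suppose $c_w=2$. Since $u_w\le0$, we have $\sigma_w^2\ge2\log2$. The function $M_2$ is convex on $[2\log2,\infty)$, so the intercept of its tangent is nonincreasing there. Therefore
\[
A_w\le\tfrac12+2\,\Phi_c\bigl(\sqrt{2\log2}\bigr)+\tfrac12\sqrt{2\log2}\,\varphi(0)<0.5+0.24+0.24<1 .
\]
This proves \eqref{eq:optimum}. Finally, $\partial_\sigma\alpha=-\varphi(u)/c$ and $\partial_\eps\alpha=-1/c$. The derivative of $(1-w)\alpha_w$ at $w=0$ is then $(1-A)/c<0$, so $\alpha^\star<\alpha$.
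\end{proof}

\paragraph{Interpretation.}
With $z=\sigma+u$,
\[
\frac Ac=\Phi_c(z)+\varphi(z)\Bigl(\frac{\eps}{\varphi(u)}+\frac\sigma2\Bigr),
\]
which decreases to $0$ on $z\ge0$. So the hypothesis $A\le c/2$ holds as soon as the rule predicts enough sparsity. For $\eps=0.01$ it holds for all $\sigma\ge3.6$, which covers every case in which the rule keeps at most $10\%$ of the keys. The bounds $0\le c\alpha\le\varphi(u)/z$ then show that $A\le1$ for $3.6\le\sigma\le74$ and $A>1$ for $\sigma\ge75$. In the first range the rule cannot be improved at all. In the second, the optimum gives up on a few keys and spends their variance on the others. Correlations help in neither range.

\begin{remark}[Unbalanced heads]\label{rem:unbalanced}
In general $\E|S|\ge\alpha^\star(\sigma,\eps)/\max_i\bar p_i$. So in the first range, a Gaussian head can beat the rule only by favoring some keys on average. Attention sinks can be set aside. Let $T$ be any set of keys and $m=\bar p(T)$. Because $v_i\ge0$, the chain \eqref{eq:chain} can be summed over $T$ alone, with weights $\bar p_i/m$. If $(\sigma/\sqrt m,\eps/m)$ satisfies the hypotheses of Theorem~\ref{thm:main}, this gives
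\[
\E|S\cap T|\ \ge\ \frac{m}{\max_{i\in T}\bar p_i}\;\alpha^\star\Bigl(\frac\sigma{\sqrt m},\frac\eps m\Bigr).
\]
\end{remark}

\subsection{Balanced Scores with Equal Means}

With equal means the range of validity widens. The next theorem covers every Gaussian vector whose law is invariant under a transitive group of permutations.

\begin{theorem}[Equal means]\label{thm:equal}
Let $s$ be balanced, with equal means and $\frac1n\sum_i\Var(s_i)\le\sigma^2$. For all $\sigma>0$ and $\eps\in(0,1)$, every $\eps$-accurate rule has $\E|S|\ge\frac12n\,\alpha(\sigma,\eps)$. If $\alpha+\eps/c\le1/2$, then $\E|S|\ge n\,\alpha(\sigma,\eps)$.
\end{theorem}

\begin{proof}
Here $\E\log X_i=\log n+\mu_i-\E\log\sum_je^{s_j}$ does not depend on $i$. So Lemma~\ref{lem:budget} gives $v_i\le\sigma^2$ for every $i$. By \eqref{eq:basic} and Theorem~\ref{thm:compare}, for every $b>0$,
\[
\eps+b\,\E|S|/n\ \ge\ \min\{M_b(\sigma^2),\,b/2\}.
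\]
For $b=2c$ the right side is at least $M_c(\sigma^2)=\eps+c\alpha$. For $b=c$ it equals $\eps+c\alpha$ under the stated condition.
\end{proof}

For $\eps=0.01$ the condition holds for all $\sigma\ge2.7$, that is, whenever the rule keeps at most $35\%$ of the keys. The simulations in~\cite[Table~2]{source} exceed the prediction at every such $\sigma$, for instance $2585$ keys against $2503$ at $\sigma=3$. Theorem~\ref{thm:equal} shows that the expected discrepancy is nonnegative for every $n$.

\begin{remark}[Some sparsity condition is necessary]
Take $s=(\sigma G,-\sigma G)$ and drop the smaller score when $|G|>x$. The retained fraction is $\Phi_c(-x)$, for which the rule predicts error $\Phi_c(x+\sigma)$. The true error is at most $2\,\E[e^{-2\sigma G};G>x]=2e^{2\sigma^2}\Phi_c(x+2\sigma)$, which is smaller for large $x$.
\end{remark}

\section{The Optimal Law for Sharply Peaked Heads}\label{sec:peaked}

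Fix $a\in(0,1)$ and let $\sigma_n=\sqrt{2\log n}/a$. The design rule now predicts $n^{1-1/a^2+o(1)}\to0$ keys, so a different law is needed. For $\eps\in(0,1)$ define $t>0$ and $\kappa_a(\eps)$ by
\begin{equation}\label{eq:kappa}
\frac{\sin\pi a}{\pi}\int_0^t\frac{r^{-a}}{1+r}\,dr=\eps,\qquad
\kappa_a(\eps)=\frac{\sin\pi a}{\pi a}\,t^{-a}.
\end{equation}

\begin{theorem}[Optimal number of keys]\label{thm:peaked}
Let $k^\star_n$ be the infimum of $\E|S|$ over all balanced Gaussian vectors in $\R^n$ with $\max_i\Var(s_i)\le\sigma_n^2$ and all $\eps$-accurate rules. Then $k_n^\star\to\kappa_a(\eps)$. The limit is attained by i.i.d.\ scores.
\end{theorem}

\begin{proof}
Write $\theta=t/(1+t)$ and $\rho(y)=e^y/(1+e^y)$, so that $\theta=\rho(\log t)$.

\emph{Step 1: a bound on $\E\log p_i$ for most keys.}
Fix $\delta\in(0,1)$ and let $T$ consist of $\lceil\delta n\rceil$ keys with the smallest means. Put $F=\log\sum_ie^{s_i}$ and $F_T=\log\sum_{i\in T}e^{s_i}$. Both are $\sigma_n$-Lipschitz functions of a standard Gaussian vector. The Gaussian Poincar\'e inequality gives $\Var(F-F_T)\le4\sigma_n^2$.

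By balance, $e^{F_T-F}\in[0,1]$ has mean at least $\delta$. Hence $F-F_T\le\log(2/\delta)$ with probability at least $\delta/2$, and Chebyshev's inequality forces
\[
\E F-\E F_T\le\log(2/\delta)+\sigma_n\sqrt{8/\delta}.
\]
Since $a<1$, we also have
\[
\E F_T-\max_{j\in T}\mu_j\le\frac1a\,\E\log\sum_je^{a(s_j-\mu_j)}\le\frac{\log n+a^2\sigma_n^2/2}{a}=\frac{2\log n}a .
\]
So every $i\notin T$ satisfies $\E\log p_i=\mu_i-\E F\ge-B$, where
\[
B=\frac{2\log n}a+\log\frac2\delta+\sigma_n\sqrt{\frac8\delta}=\Bigl(\frac2a+o(1)\Bigr)\log n .
\]

\emph{Step 2: the tail of the log-odds.}
Fix $i\notin T$. Let $Y=\log\frac{p_i}{1-p_i}$ and $N(y)=n\,\PP(Y\ge y)$. With $f$ as in Lemma~\ref{lem:ehrhard}, Jensen's inequality gives $f(0)\ge\E Y\ge\E\log p_i\ge-B$. Thus $\PP(Y\ge-B)\ge1/2$.

Fix $R>|\log t|$. Markov's inequality for $p_i=\rho(Y)$ gives
\[
\PP(Y\ge-R)\le\frac{1+e^R}n=:\Phi_c(x_1),\qquad x_1^2=(2+o(1))\log n .
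\]
For large $n$, apply Lemma~\ref{lem:tail} with $t_0=-B$, $x_0=0$ and $t_1=-R$. It shows that $e^{\lambda y}N(y)$ is nonincreasing on $[-R,\infty)$, where $\lambda=x_1^2/(B-R)\to a$. The number $\lambda$ depends on neither $i$ nor the law of $s$.

\emph{Step 3: the cost of one key.}
By Fubini's theorem,
\[
J:=n\,\E\min(p_i,\theta)=\int_{-\infty}^{\log t}N\rho',\qquad 1=n\,\E p_i=\int_\R N\rho' .
\]
Let $I_-$ and $I_+$ be the integrals of $e^{-\lambda y}\rho'(y)$ over $[-R,\log t]$ and $[\log t,\infty)$. Step~2 gives $J\ge t^\lambda N(\log t)I_-$ and $1-J\le t^\lambda N(\log t)I_+$. Hence $J\ge I_-/(I_-+I_+)$. Summing over $i\notin T$ in \eqref{eq:basic} gives
\[
\eps+\theta k_n^\star\ \ge\ \Bigl(1-\frac{\lceil\delta n\rceil}n\Bigr)\frac{I_-}{I_-+I_+}.
\]
Let $n\to\infty$, then $R\to\infty$ and $\delta\to0$. Substitute $r=e^y$ and use $\int_0^\infty r^{-a}(1+r)^{-2}dr=\pi a/\sin\pi a$. The right side tends to
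\[
\frac{\sin\pi a}{\pi a}\int_0^t\frac{r^{-a}}{(1+r)^2}\,dr
=\frac{\sin\pi a}{\pi a}\Bigl(\theta\,t^{-a}+a\int_0^t\frac{r^{-a}}{1+r}\,dr\Bigr)
=\theta\,\kappa_a(\eps)+\eps .
\]
Therefore $\liminf k_n^\star\ge\kappa_a(\eps)$.

\emph{Step 4: attainment.}
For i.i.d.\ $\mathcal N(0,\sigma_n^2)$ scores, the ranked weights converge in distribution to the Poisson--Dirichlet law $\mathrm{PD}(a,0)$ \cite[Theorem~1.2.1]{talagrand}. The points of this law have mean density $\frac{\sin\pi a}\pi p^{-a-1}(1-p)^{a-1}$ on $(0,1)$~\cite{py}. In the variable $r=p/(1-p)$ the density is $\frac{\sin\pi a}\pi r^{-a-1}$.

Take $S=\{i:p_i>\theta\}$. Both $|S|$ and $1-\tau_S$ are bounded functions of the $\lceil1/\theta\rceil$ largest weights, almost surely continuous under the limit law. Their expectations therefore converge to $\kappa_a(\eps)$ and $1-\eps$. Using a slightly smaller $\eps$ and the continuity of $\kappa_a$ gives $\limsup k^\star_n\le\kappa_a(\eps)$.
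\end{proof}

\paragraph{Interpretation.}
From \eqref{eq:kappa}, $\kappa_a(\eps)=\Theta_a(\eps^{-a/(1-a)})$ as $\eps\to0$. At this score scale and long context, the discarded mass of a balanced head therefore decays at best polynomially in $k$, however the keys are arranged. For $a=1/2$ we get $\kappa_a(\eps)=\frac2\pi\cot\frac{\pi\eps}2$, which is about $40$ keys at $\eps=0.01$.

\section{Limits of the Gap Certificate}\label{sec:gap}

Let $1\le k<n$ and $L=\log(n/k)$. Let $I_k$ be the Top-$k$ set, with ties broken by any fixed rule, and let $\Delta_k$ be the boundary gap. The $\Delta_k$-Search of~\cite{source} can succeed only if
\begin{equation}\label{eq:test}
\Delta_k\ge\log\frac{n-k}k+\log\frac{1-\eps}\eps .
\end{equation}
Large gaps are easy to arrange when $I_k$ takes few values, for example by duplicating keys. The next theorem shows how the gap must shrink as $I_k$ becomes less predictable.

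\begin{theorem}[Gap versus diversity]\label{thm:gap}
Let $s$ be Gaussian, with equal means and all variances at most $\sigma^2$. Let $T$ be a $k$-set with $\PP(I_k=T)=\Phi_c(x_T)$, where $2\sqrt k\le x_T<\infty$. Then for every $\delta>0$,
\[
\PP(\Delta_k\ge\delta\mid I_k=T)\ \le\ \exp\Bigl(-\frac{x_T\,(x_T-2\sqrt k)}{1+\sqrt{2L}}\cdot\frac\delta\sigma\Bigr).
\]
\end{theorem}

\begin{proof}
We may take the means to be $0$. The variable $Y=\min_{i\in T}s_i-\max_{j\notin T}s_j$ is Gaussian-concave, and $\{Y\ge\delta\}=\{I_k=T,\ \Delta_k\ge\delta\}$. Assume this event has positive probability, as otherwise there is nothing to prove. Then $Y$ is not constant, since it vanishes at $s=0$. The convex function $x(\cdot)$ of Lemma~\ref{lem:ehrhard} is continuous at $0$, so
\[
\PP(Y\ge0)=\PP(Y>0)\le\Phi_c(x_T).
\]

\v Sid\'ak's inequality~\cite{sidak} states that $\PP(|s_i|\le b_i\text{ for all }i)\ge\prod_i\PP(|s_i|\le b_i)$ for every centered Gaussian vector. Take $b_i=\sigma$ on $T$ and $b_j=\sigma\sqrt{2L}$ off $T$. Since $2\Phi_c(y)\le e^{-y^2/2}$ for $y\ge0$,
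\[
\PP\bigl(Y\ge-\sigma(1+\sqrt{2L})\bigr)\ \ge\ 0.68^k\,(1-k/n)^{n-k}\ \ge\ e^{-2k}\ \ge\ \Phi_c(2\sqrt k).
\]
Now apply Lemma~\ref{lem:tail} with $t_0=-\sigma(1+\sqrt{2L})$, $x_0=2\sqrt k$, $t_1=0$ and $x_1=x_T$.
\end{proof}

When $n/k\to\infty$ there are $e^{(1+o(1))kL}$ possible Top-$k$ sets. For $0<\eta\le1$, call a sequence of score vectors \emph{$\eta$-diverse} if $\PP(I_k=T)\le e^{-(\eta-o(1))kL}$ uniformly over all $T$ outside a family of total probability $o(1)$.

\begin{corollary}[Independent scores have the largest gaps]\label{cor:gap}
Let $n/k\to\infty$, and let the scores be as in Theorem~\ref{thm:gap} and $\eta$-diverse. Then for every $y>0$,
\[
\PP\Bigl(\Delta_k\ge\frac{y\,\sigma}{k\sqrt{2L}}\Bigr)\le e^{-\eta y}+o(1).
\]
For i.i.d.\ $\mathcal N(0,\sigma^2)$ scores, $\eta=1$ and the probability tends to $e^{-y}$. For $\eps\le1/2$, the test \eqref{eq:test} passes with probability $o(1)$ on every such $\eta$-diverse sequence with $\sigma=o(kL^{3/2})$.
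\end{corollary}

\begin{proof}
Outside the exceptional family, $x_T^2\ge(2\eta-o(1))kL$, so $\sqrt k=o(x_T)$. The first bound follows by averaging Theorem~\ref{thm:gap} over $T$. The last assertion follows because \eqref{eq:test} requires $\Delta_k\ge(1-o(1))L$.

For i.i.d.\ scores, $I_k$ is uniform and the variables $E_i=-\log\Phi_c(s_i/\sigma)$ are standard exponentials. Their decreasing order statistics satisfy $E_{(k+1)}=L+O_\PP(1)$, and $k(E_{(k)}-E_{(k+1)})$ is again standard exponential. The inverse of $-\log\Phi_c$ has derivative $(1+o(1))/\sqrt{2L}$ at $L+O(1)$. So $k\sqrt{2L}\,\Delta_k/\sigma$ converges to a standard exponential.
\end{proof}

\paragraph{Interpretation.}
For fixed $\eps$, the design rule reaches sparsity $k/n$ at $\sigma\approx\sqrt{2L}$. On a diverse head, the gap certificate needs scores larger than this by a factor of order $kL$. Within the model, training the keys can close this factor only by making the selected set more predictable.

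\section{Conclusion and Outlook}

The i.i.d.\ Gaussian model of~\cite{source} turns out to be an extremal case. Among Gaussian heads that use their keys evenly, it needs the fewest keys in the sparse range identified in Theorem~\ref{thm:main} and in the peaked regime. Among maximally diverse heads with equal means, it has asymptotically the largest gaps. In these regimes, a measured head that is sparser than the bounds allow must have uneven mean attention or non-Gaussian scores. Both can be checked from attention logits.

\section*{Limitations}

The proofs need jointly Gaussian scores. They bound discarded mass, and the output error can be smaller when value vectors cancel. Theorem~\ref{thm:main} does not give the exact optimum when $A>c/2$; there we have only Theorem~\ref{thm:equal}. Theorem~\ref{thm:peaked} is asymptotic in $n$. Its constant is attained by a rule with variable $k$ and mean error $\eps$. The lower bound also covers fixed-$k$ and per-query certified rules, whose optimal constants may be larger.

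\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Gaussian-Concave Variables (Lemmas~\ref{lem:ehrhard} and~\ref{lem:tail})}\label{app:concave}

Ehrhard's inequality~\cite{ehrhard} states that for the standard Gaussian measure $\gamma$, convex sets $C,C'$ of measure in $(0,1)$, and $\omega\in[0,1]$,
\[
\Phi^{-1}\bigl(\gamma(\omega C+(1-\omega)C')\bigr)\ge\omega\,\Phi^{-1}(\gamma(C))+(1-\omega)\,\Phi^{-1}(\gamma(C')).
\]

\begin{proof}[Proof of Lemma~\ref{lem:ehrhard}]
The constant case is trivial. A nonconstant concave $F$ is unbounded below, so $\PP(Y<t)>0$ for all $t$, and $x$ is finite on the stated set. The sets $C_t=\{F\ge t\}$ are convex and satisfy $\omega C_t+(1-\omega)C_{t'}\subseteq C_{\omega t+(1-\omega)t'}$. By Ehrhard's inequality, $x(t)=-\Phi^{-1}(\gamma(C_t))$ is convex.

Let $f(y)=\sup\{t:x(t)\le y\}$. This is the $\Phi(y)$-quantile of $Y$, so $f$ is finite and nondecreasing, and $f(G)$ has the law of $Y$. It is concave because $\{(y,t):x(t)\le y\}$ is convex.
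\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $t_1\le t<t'$. We may assume $\PP(Y\ge t')>0$. Then $0<\PP(Y\ge t_1)\le1/2$, so $Y$ is not constant. The hypotheses give $x(t_0)\le x_0$ and $x(t)\ge x(t_1)\ge x_1$. By convexity,
\[
x(t')-x(t)\ge(t'-t)\,\frac{x_1-x_0}{t_1-t_0}.
\]
For $x,b\ge0$ we have $\Phi_c(x+b)=\int_x^\infty\varphi(y+b)\,dy\le e^{-xb}\Phi_c(x)$. Hence $\PP(Y\ge t')\le e^{-\lambda(t'-t)}\PP(Y\ge t)$.
\end{proof}

\subsection{Lognormal Computations (Lemmas~\ref{lem:shape} and~\ref{lem:slope})}\label{app:lognormal}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
The lognormal variable is below $c$ exactly when $G<u+\sqrt v$. Completing the square gives the formula for $M_c$. The formula for $M_c'$ follows from $c\,\varphi(u+\sqrt v)=\varphi(u)$. Differentiating once more,
\[
\frac{d}{dv}\log\bigl(-M_c'(v)\bigr)=\frac{4\log^2c-4v-v^2}{8v^2}.
\]
Let $v_0\le2|\log c|$ be the nonnegative root of the numerator. Then $M_c$ is strictly concave on $[0,v_0]$ and convex on $[v_0,\infty)$.

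A tangent at a point of $(0,v_0]$ has $\ell(0)>M_c(0)$. So a tangent with $\ell(0)\le M_c(0)$ touches in the convex part, and $M_c\ge\ell$ on $[v_0,\infty)$. On $[0,v_0]$ the function $M_c-\ell$ is concave and nonnegative at both ends, hence nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $\beta>0$ and $z=D/\beta$. Integrating by parts and substituting $y=\beta(z-x)$,
\[
\partial_\beta h=\int_{-\infty}^zx\,e^{\beta(x-z)}\varphi(x)\,dx
=-\varphi(z)+\beta\int_{-\infty}^ze^{\beta(x-z)}\varphi(x)\,dx
=\varphi(z)\,Q(\beta^{-2}),
\]
where
\[
Q(r)=\int_0^\infty e^{-y+r(Dy-y^2/2)}\,dy-1 .
\]
The function $Q$ is convex on $[0,\infty)$ and $Q(0)=0$. So $Q(r)<0$ implies $Q<0$ on $(0,r]$. In other words, once $\partial_\beta h$ is negative it stays negative.

If $\partial_\beta h\ge0$ on $(\beta_0,\beta]$, then $h(\beta,D)\ge h(\beta_0,D)$. Otherwise $h(\cdot,D)$ decreases on $[\beta,\infty)$. Its limit is $\PP(G>0)=1/2$, so $h(\beta,D)\ge1/2$.
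\end{proof}

\begin{thebibliography}{99}\small
\bibitem{source} G.~Tzachristas, L.~Deng, I.~Tzachristas, G.~Zhang and R.~Chen. A mathematical theory of Top-$k$ sparse attention via total variation distance. arXiv:2512.07647, 2025.
\bibitem{yangli} C.~Yang and X.~Li. Beyond sparse weights: When is attention compressible? arXiv:2608.21541.
\bibitem{park} H.~Park. Beyond multiplicity correction: Sharp retrieval thresholds for attention with correlated distractors. arXiv:2610.34682.
\bibitem{derrida} B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys.\ Rev.\ B} 24, 1981.
\bibitem{talagrand} M.~Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
\bibitem{az} L.-P.~Arguin and O.~Zindy. Poisson--Dirichlet statistics for the extremes of a log-correlated Gaussian field. arXiv:1203.4216.
\bibitem{haverbeck} L.~Haverbeck, C.~Amo Alonso, A.~F.~Posada-Moreno, S.~Trimpe and M.~Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
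\bibitem{liberty} E.~Liberty, A.~Andoni and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
\bibitem{drs} J.~Dong, A.~Roth and W.~J.~Su. Gaussian differential privacy. \emph{J.\ R.\ Stat.\ Soc.\ B} 84, 2022.
\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans.\ Inf.\ Theory} 56, 2010.
\bibitem{gll} S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem{shen} S.~Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.
\bibitem{dez} J.~Ding, R.~Eldan and A.~Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann.\ Probab.} 43, 2015.
\bibitem{ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math.\ Scand.} 53, 1983.
\bibitem{pv} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann.\ Probab.} 46, 2018.
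\bibitem{valettas} P.~Valettas. On the tightness of Gaussian concentration for convex functions. \emph{J.\ Anal.\ Math.} 139, 2019.
\bibitem{lautum} D.~P.~Palomar and S.~Verd\'u. Lautum information. \emph{IEEE Trans.\ Inf.\ Theory} 54, 2008.
\bibitem{genevay} A.~Genevay, M.~Cuturi, G.~Peyr\'e and F.~Bach. Stochastic optimization for large-scale optimal transport. \emph{NeurIPS}, 2016.
\bibitem{py} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann.\ Probab.} 25, 1997.
\bibitem{sidak} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J.\ Amer.\ Statist.\ Assoc.} 62, 1967.
\end{thebibliography}

\end{document}
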